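# Proportional Fairness Determines the Accuracy of Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning system can save time by giving most of the work to a few fast clients. Huang et al. observed that this lowers the final accuracy even when the clients hold similar data, and asked for a quantitative relation between fairness and accuracy. We determine this relation for non-convex objectives, in the minimax sense and up to universal constants. Let the clients be drawn from a population with gradient heterogeneity $\zeta>0$, and let client $i$ supply $K_i$ stochastic gradients of variance $\sigma^2$. If the population loss is $L$-smooth with initial gap $\Delta$, the best attainable gradient norm $\varepsilon\le\sqrt{L\Delta}$ is given by

$$\sum_i\ln\Big(1+\frac{\varepsilon^2}{\zeta^2+\sigma^2/K_i}\Big)\asymp\frac{L\Delta}{\varepsilon^2}.$$

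This holds for smooth clients when $\zeta\le\varepsilon\le\sigma$, and under smoothness of the population loss alone when $\varepsilon\le\zeta$. The left side is a proportional-fair utility. The lower bound is information-theoretic and holds even if the clients upload their data. In particular, $T$ gradients from $m$ fixed clients cannot guarantee an error below order $(m\log T)^{-1/2}$, however small $\zeta$ is. For small $\zeta$, spreading them over order $\sqrt T$ clients gives $T^{-1/4}$.

## 1 Introduction

### 1.1 Background

In federated learning (FL), a server trains a model with the help of clients that keep their own data [2]. The participants are usually a small sample of the population that will use the model. They also differ in speed, so a scheduler that minimizes training time returns to the same fast clients again and again [3].

### 1.2 Motivations

Huang et al. [1] counter this tendency by guaranteeing each client a minimum selection rate. In their experiments, fairer selection gives higher test accuracy. The effect is present even with identically distributed data, and they suggest that it grows with the difficulty of the task. They leave open how to quantify it.

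The usual explanation is that unfair selection biases training toward unrepresentative clients. By that account, fairness should stop mattering once the heterogeneity is well below the target accuracy. We show that this is false in the worst case. A client's gradients are representative at points chosen independently of that client. On a non-convex loss, training amplifies the client's own noise exponentially, and the model soon reaches points where this guarantee is lost. Further work by the same client then buys only logarithmically more progress, whatever the algorithm.

### 1.3 Contributions

1. We define a *participation capacity* for an arbitrary allocation of work and prove that it determines the minimax population gradient norm (Theorem 3). No logarithmic factor is lost. This is essential, because the logarithm is the content of the law.
2. We give a simple algorithm that attains the capacity with one session per client (Theorem 1).
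3. We prove the matching lower bound for all randomized algorithms, with unlimited computation, communication and reuse of data (Theorem 2). This is the main technical result.
4. We deduce how many clients must share the work, an exponential separation between convex and non-convex tasks, and a water-filling rule for trading speed against fairness.

## 2 Related Works

FedCS [3] selects clients by latency. Huang et al. [1] add a fairness constraint through virtual queues, following Li, Liu and Ji [4]. Their guarantees concern latency and selection rates. Convergence under skewed or arbitrary participation is studied in [5], [6], which give upper bounds for the training loss of a fixed set of clients. Yuan et al. [7] distinguish that loss from performance on unseen clients. The population model used here appears in [8], [9], where fresh clients are sampled in every round.

For smooth non-convex losses, stochastic gradient descent (SGD) needs $O(L\Delta\sigma^2/\varepsilon^4)$ gradients [10]. Arjevani et al. [12] proved this optimal, building on the chain function of Carmon et al. [11]. Their bounds count oracle rounds, and the recent bounds of Chen et al. [13], which permit sample reuse, count oracle calls. Neither describes how accuracy depends on the division of those calls among data sources. Foster et al. [14] study convex stationarity when entire sample losses are revealed, and Arora et al. [15] note the absence of non-convex lower bounds in that model. Theorem 2 holds in that model, with a separate sample size for each client. It implies the $\varepsilon^{-4}$ rate through $\ln(1+s)\le s$, though in a much larger dimension than [12].

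Several ingredients come from earlier work. Chains of linked blocks come from [11]. Directions that the population penalizes but the sample does not come from Shalev-Shwartz et al. [16], and Amir et al. [17] use them against full-batch methods. Our noise combines the Bernoulli thinning of [12] with randomized multilevel estimation [18]. The upper bound uses sequential training [20] and a trajectory comparison in the spirit of [19]. Logarithmic utility is the proportional fairness criterion of Kelly et al. [21], where it is a design choice. Here it is derived from the learning problem.

## 3 Preliminary Introduction on the Training Protocol

Training has four stages.

1. $N$ clients enrol. Their types $\omega_1,\dots,\omega_N$ are independent draws from a population.
2. The scheduler assigns integer budgets $K_i\ge0$, with total $T=\sum_iK_i\ge1$. A client that is selected $k$ times and computes $b$ stochastic gradients each time has $K_i=kb$.
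3. The server repeatedly chooses a client with remaining budget and a point $x$, and receives a stochastic gradient of that client's loss at $x$. Both choices may depend on everything seen so far.
4. The server outputs a model $\hat x$.

Communication is unrestricted, so this protocol includes local steps, parallel rounds, momentum and control variates.

## 4 Problem Formulation

### 4.1 Basic Assumptions on the System Model

A client of type $\omega$ has a differentiable loss $f_\omega:\mathbb R^d\to\mathbb R$. The population loss is $F=\mathbb E_\omega f_\omega$, with $\nabla F=\mathbb E_\omega\nabla f_\omega$. A query returns $g_\omega(x;\xi)$ for a fresh seed $\xi$, where $\mathbb E_\xi g_\omega(x;\xi)=\nabla f_\omega(x)$.

Fix $L,\Delta,\zeta,\sigma>0$. An *instance* satisfies the following conditions.

- **(A1)** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.
- **(A2)** $\mathbb E_\omega\|\nabla f_\omega(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.
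- **(A3)** $\mathbb E_{\omega,\xi}\|g_\omega(x;\xi)-\nabla f_\omega(x)\|^2\le\sigma^2$ for all $x$.

An instance is *regular* if, in addition, every $f_\omega$ is $L$-smooth and (A3) holds conditionally on every $\omega$.

### 4.2 The Minimax Problem

For given budgets, define

$$\mathcal R=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\hat x)\|.$$

The supremum includes all dimensions $d$. Define $\mathcal R_{\rm reg}\le\mathcal R$ in the same way over regular instances.

### 4.3 Participation Capacity

**Definition 1.** The signal-to-noise ratio of client $i$ at accuracy $\varepsilon$, and the participation capacity, are

$$s_i(\varepsilon)=\frac{K_i\varepsilon^2}{K_i\zeta^2+\sigma^2},\qquad \mathcal C(\varepsilon)=\sum_{i=1}^N\ln\big(1+s_i(\varepsilon)\big).$$

Let $\varepsilon_*$ be the unique positive root of $\varepsilon^2\mathcal C(\varepsilon)=L\Delta$.

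When $\zeta<\varepsilon$, the contribution of a client passes through three phases.

| Budget | Contribution, up to a constant factor |
|---|---|
| $K_i\le\sigma^2/\varepsilon^2$ | $K_i\varepsilon^2/\sigma^2$ |
| $\sigma^2/\varepsilon^2\le K_i\le\sigma^2/\zeta^2$ | $\ln(1+K_i\varepsilon^2/\sigma^2)$ |
| $K_i\ge\sigma^2/\zeta^2$ | $\ln(1+\varepsilon^2/\zeta^2)$ |

## 5 Algorithms and Analysis

### 5.1 Algorithm Design

The model is passed from one client to the next. A client with a low signal-to-noise ratio takes one short step. A client with a high ratio takes logarithmically many full steps. We abbreviate $s_i=s_i(\varepsilon)$.

> **Algorithm 1: Relay SGD with target $\varepsilon$**
>
> 1. Set $x=0$.
> 2. For each client $i$ with $K_i>0$, in turn:
>    - If $s_i<256$, set $h_i=1$ and $\gamma_i=\min\{1,s_i\}/L$. Otherwise set $h_i=\lfloor\log_{16}s_i\rfloor$ and $\gamma_i=1/L$.
>    - Repeat $h_i$ times: record $x$ with weight $\gamma_i$, let $g$ be the average of $\lfloor K_i/h_i\rfloor$ stochastic gradients of client $i$ at $x$, and set $x\leftarrow x-\gamma_ig$.
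> 3. Output a recorded point, chosen with probability proportional to its weight.

### 5.2 Theoretical Analysis

#### 5.2.1 Accuracy Guarantee and Its Converse

**Theorem 1.** *Suppose that either $s_i(\varepsilon)<256$ for all $i$, or the instance is regular and $s_i(\varepsilon)\le16^{K_i}$ for all $i$. Then Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2+\frac{12L\Delta}{\mathcal C(\varepsilon)}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *There is a universal constant $c>0$ such that, for all parameters and all budgets,*

$$\mathcal R\ge c\min\{\varepsilon_*,\sqrt{L\Delta}\}.$$

*If $\zeta\le\varepsilon_*$, the same bound holds for $\mathcal R_{\rm reg}$. In the hard instances, $g_\omega(\cdot\,;\xi)$ is the gradient of a sample loss, and both bounds remain valid if each query reveals that entire function.*

*Proof.* See Appendix B. ∎

*Remark.* The hard loss hides a unit vector $u$. Any approximate stationary point must approximate $u^{\otimes2^J}$, where $J\asymp L\Delta/\varepsilon^2$, so $u$ must be located to squared error about $2^{-J}$. The data of client $i$ divide the remaining uncertainty by $(1+s_i)^{O(1)}$. Taking logarithms gives the capacity. The main difficulty is to hide $u$ in all $J$ blocks using noise whose variance does not grow with $J$. Lemma 3 achieves this.

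**Theorem 3 (proportional fairness law).** *Let $\bar\varepsilon=\min\{\varepsilon_*,\sqrt{L\Delta}\}$.*

*(a) If $\zeta\le\varepsilon_*\le\sigma$, then $c\bar\varepsilon\le\mathcal R_{\rm reg}\le4\bar\varepsilon$.*

*(b) If $\varepsilon_*\le\zeta$, then $c\bar\varepsilon\le\mathcal R\le4\bar\varepsilon$.*

*Proof.* The lower bounds are Theorem 2. We have $s_i(\varepsilon_*)\le K_i$ in case (a), and $s_i(\varepsilon_*)\le1$ in case (b). Theorem 1 therefore gives $\mathbb E\|\nabla F(\hat x)\|^2\le13\varepsilon_*^2$. Alternatively, the output $0$ satisfies $\|\nabla F(0)\|^2\le2L\Delta$. ∎

*Remark.* The condition $\zeta\le\varepsilon_*$ holds for all budgets whenever $N\zeta^2\le L\Delta$. The condition $\varepsilon_*\le\sigma$ is the usual stochastic regime, and it can be weakened to $s_i(\varepsilon_*)\le16^{K_i}$ for all $i$.

*Remark.* The proof of Theorem 2 also applies to random budgets with bounded total that are independent of the data, with $\mathcal C$ replaced by its expectation. It thus covers the schedulers of [1] and [3] when latency and availability are independent of the data.

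#### 5.2.2 Impact of Fairness

Put $m_*=\sqrt{TL\Delta}/\sigma$. Since $\mathcal C(\varepsilon)\le T\varepsilon^2/\sigma^2$, every allocation has $\varepsilon_*^2\ge L\Delta/m_*=\sigma\sqrt{L\Delta/T}$. This is the rate of centralized SGD.

**Corollary 1.**

*(a) Moving one query from client $i$ to a client $j$ with $K_j<K_i$ never increases $\varepsilon_*$.*

*(b) If at most $m$ budgets are positive, then for every $\zeta>0$,*

$$\mathcal R_{\rm reg}^2\ge\frac{c^2L\Delta}{m\ln(e+m_*^2/m^2)}.$$

*(c) If the queries are split equally among $m\ge m_*$ clients and $\zeta^2\le m\sigma^2/T$, then $\mathcal R^2\le20L\Delta/m_*$.*

*Proof.* See Appendix C. ∎

For nearly identical clients, the centralized rate is therefore attainable exactly when order $m_*$ of them share the work. A scheduler that keeps the same $m$ fastest clients converges only logarithmically in $T$.

As long as every $K_i\le\sigma^2/\zeta^2$, the capacity is independent of $\zeta$ up to a factor of two. This is consistent with the finding in [1] that the benefit of fairness varies little with heterogeneity, although a worst-case theorem does not predict a particular experiment.

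#### 5.2.3 Impact of the Task

The need for many clients comes from non-convexity.

**Proposition 1.** *Suppose that the instance is regular, every $f_\omega$ is convex, and $\zeta\le\varepsilon^3/(64L\Delta)$. Then one client suffices for $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$, with a budget polynomial in $1+L\Delta/\varepsilon^2$ and $1+\sigma/\varepsilon$.*

*Proof.* See Appendix C. ∎

Without convexity and with the same $\zeta$, Corollary 1(b) shows that one client needs

$$T\ge\frac{\sigma^2}{L\Delta}\big(e^{c^2L\Delta/\varepsilon^2}-e\big).$$

This is a precise form of the suggestion in [1] that harder tasks depend more on fairness.

#### 5.2.4 Impact of Latency

Suppose that one query to client $i$ takes time $\tau_i$, so that a relay takes time $\sum_i\tau_iK_i$. Each term of $\mathcal C(\varepsilon)$ is within a factor of two of $\ln(1+\min\{K_i\varepsilon^2/\sigma^2,\varepsilon^2/\zeta^2\})$. For real budgets and a given total time, the Karush–Kuhn–Tucker conditions show that the sum of these terms is maximized by water-filling [23]:

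$$K_i=\min\Big\{\frac{\sigma^2}{\zeta^2},\ \Big(\frac{\nu}{\tau_i}-\frac{\sigma^2}{\varepsilon^2}\Big)^{+}\Big\},$$

where $\nu$ is set by the available time. Very slow clients are dropped and very fast ones are capped. Clients well inside the logarithmic phase receive nearly equal shares of *time*.

## 6 Conclusion and Future Prospect

In the regimes of Theorem 3, the accuracy that an allocation can guarantee is determined by the proportional-fair utility $\sum_i\ln(1+s_i)$. This gives a minimax answer to the question of Huang et al.

The result has four limits.

- For regular instances with $\zeta\gg\varepsilon_*$, variance reduction [22] can improve on Theorem 1. We do not determine $\mathcal R_{\rm reg}$ there.
- The lower bound holds for every query order, but Algorithm 1 spends each budget in one session. A prescribed interleaving may be worse.
- The hard instances have dimension at least doubly exponential in $L\Delta/\varepsilon^2$.
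- Assumption (A2) is a mean-square bound. If it held for every client individually, one client would suffice for accuracy of order $\zeta$.

The first three suggest natural extensions of the law.

## Appendix A: Proof of Theorem 1

Put $v_i=\zeta^2+\sigma^2/K_i$, so that $s_iv_i=\varepsilon^2$. We show that every step $x^+=x-\gamma g$ satisfies

$$\mathbb EF(x^+)\le\mathbb EF(x)-\frac\gamma2\,\mathbb E\|\nabla F(x)\|^2+\frac\gamma2\,\varepsilon^2.\tag{1}$$

The point at which client $i$ starts is independent of $\omega_i$.

If $s_i<256$, then $g$ is conditionally unbiased for $\nabla F(x)$, with variance at most $v_i$. Smoothness gives (1), because $L\gamma_i\le1$ and $L\gamma_iv_i\le\varepsilon^2$.

Now let $s_i\ge256$ and $h=h_i$. By hypothesis $h\le K_i$, so the batch size $b$ is at least $K_i/(2h)$. Let $x_k$ and $g_k$ be the iterates and gradient estimates of this session. Define $y_0=x_0$ and $y_{k+1}=y_k-\nabla F(y_k)/L$. The points $y_k$ are independent of $\omega_i$.

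Write $\|\cdot\|_{L^2}$ for the root mean square norm, and put $e_k=\|x_k-y_k\|_{L^2}$ and $a=\zeta+\sigma/\sqrt b$. Regularity, together with (A2) at $y_k$, gives

$$\|g_k-\nabla F(y_k)\|_{L^2}\le a+Le_k.$$

Hence $Le_{k+1}\le2Le_k+a$, and so $Le_k\le(2^k-1)a$. For $k<h$ it follows that

$$\|g_k-\nabla F(x_k)\|_{L^2}^2\le(a+2Le_k)^2\le4^ha^2\le4^h\cdot4hv_i\le16^hv_i\le\varepsilon^2.$$

Smoothness gives

$$F(x-g/L)\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}+\frac{\|g-\nabla F(x)\|^2}{2L},$$

which proves (1) in this case too.

Summing (1) over all steps yields $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2+2\Delta/\sum_ih_i\gamma_i$. Finally, $Lh_i\gamma_i\ge\frac16\ln(1+s_i)$ in each of the ranges $s_i\le1$, $1<s_i<256$ and $s_i\ge256$. ∎

## Appendix B: Proof of Theorem 2

Put $\zeta_0=\zeta/\varepsilon_*$, $\sigma_0=\sigma/\varepsilon_*$ and $\mathcal C_*=\mathcal C(\varepsilon_*)=L\Delta/\varepsilon_*^2$. We prove the following normalized statement and rescale it in B.6.

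**Proposition 2.** *There are universal constants $L_0,C_0$ with the following property. For every integer $J\ge C_0(1+\mathcal C_*)$, there is a distribution over instances with parameters $(L_0,6J,\zeta_0,\sigma_0)$ on which every algorithm has $\mathbb E\|\nabla F(\hat x)\|\ge1/256$. This holds even if the sample losses are revealed. The instances are regular if $\zeta_0\le1$.*

### B.1 A Chain Attached to a Subspace

Let $H$ be a finite-dimensional Euclidean space with a distinguished vector $o$ of norm $\sqrt2$. Put $H_0=H$ and $H_j=H_{j-1}\otimes H_{j-1}$. For $z\in H$, write $z^{(j)}=z^{\otimes2^j}\in H_j$. The parameter space is $\mathcal X=H_1\oplus\dots\oplus H_J$. A linear map $P$ on $H$ induces the map $\widehat P=\bigoplus_jP^{\otimes2^j}$ on $\mathcal X$.

For a subspace $E\subseteq H$, define the compact convex set

$$C_E=\operatorname{conv}\big\{(z^{(1)},\dots,z^{(t)},0,\dots,0):\ z\in E,\ \|z\|\le1,\ 0\le t\le J\big\}$$

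and the function

$$\Psi_E(v)=\max_{y\in C_E}\Big\{\langle v,y\rangle-\tfrac12\|y\|^2\Big\}.$$

The maximizer $Y_E(v)$ is the projection of $v$ onto $C_E$. Thus $\nabla\Psi_E=Y_E$ is 1-Lipschitz, and every block of $Y_E(v)$ has norm at most 1.

Let $\varphi(r)=r$ on $[0,3]$, $\varphi(r)=r-(r-3)^2/4$ on $[3,5]$, and $\varphi(r)=4$ for $r\ge5$. Define the radial map $\chi(x)=\varphi(\|x\|)x/\|x\|$, with $\chi(0)=0$. It satisfies $\|\chi\|\le4$ and $\|D\chi\|\le1$, and $D\chi$ is Lipschitz with a constant independent of the dimension. With the convention $x_0=o$, set

$$A(x)_j=\chi(x_j)+\tfrac18\,\chi(x_{j-1})\otimes\chi(x_{j-1}),\qquad f_E(x)=\tfrac12\|x\|^2-\tfrac1{16}\Psi_E(16A(x)).$$

Then $\|A(x)_j\|\le6$ and $\|DA(x)\|\le2$. Writing $y=Y_E(16A(x))$, we have $\nabla f_E(x)=x-DA(x)^\top y$. In blocks,

$$\nabla_jf_E(x)=x_j-D\chi(x_j)\big[y_j+\tfrac14\,y_{j+1}\chi(x_j)\big].\tag{2}$$

Here $y_{J+1}=0$, and $y_{j+1}$ acts on $H_j$ as a symmetric matrix of operator norm at most 1.

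**Lemma 1.** *Each $f_E$ is $L_0$-smooth for a universal $L_0$, with $f_E(0)\le0$ and $f_E\ge-6J$. If $U$ is orthogonal and $Uo=o$, then $f_{UE}(\widehat Ux)=f_E(x)$.*

*Proof.* The map $x\mapsto y$ is 32-Lipschitz, and $\|DA\|\le2$. For fixed $y\in C_E$, the right side of (2) depends only on $x_j$ and is Lipschitz in it with a universal constant. These facts give smoothness. The value bounds follow from $0\le\Psi_E(16A(x))\le96J$. Finally, $A(\widehat Ux)=\widehat UA(x)$ and $C_{UE}=\widehat UC_E$. ∎

**Lemma 2.** *Let $u,u'$ be unit vectors with $\langle u,o\rangle=\langle u',o\rangle=1$ and $\langle u,u'\rangle^{2^J}\le1/4$. No point $x$ satisfies both $\|\nabla f_{\mathbb Ru}(x)\|\le1/32$ and $\|\nabla f_{\mathbb Ru'}(x)\|\le1/32$.*

*Proof.* The set $C_{\mathbb Ru}$ consists of the vectors $(c_ju^{(j)})_j$ with $1\ge c_1\ge\dots\ge c_J\ge0$. The coefficients $c_j$ of $y$ therefore form the nearest such sequence to $\alpha_j=\langle16A(x)_j,u^{(j)}\rangle$. If $\alpha_1,\dots,\alpha_j\ge1$, then $c_1=\dots=c_j=1$. Otherwise, raising these coefficients to 1 would preserve feasibility and reduce the distance.

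Suppose that $\|\nabla f_{\mathbb Ru}(x)\|\le1/32$. The bracket in (2) has norm at most 2, so $\|x_j\|<3$. Hence $\chi(x_j)=x_j$ and $D\chi(x_j)=I$. Put $\beta_j=\langle x_j,u^{(j)}\rangle$, so that $\beta_0=1$ and $\alpha_j=16\beta_j+2\beta_{j-1}^2$. Equation (2) gives

$$\|x_j-\beta_ju^{(j)}\|\le\tfrac1{32},\qquad \big(1-\tfrac14c_{j+1}\big)\beta_j\ge c_j-\tfrac1{32}.$$

Thus $\beta_j\ge-1/24$ always, and $c_j=1$ implies $\beta_j\ge31/32$. In turn, $\beta_{j-1}\ge31/32$ implies $\alpha_j\ge-\frac23+2(\frac{31}{32})^2>1$. By induction, $\beta_J\ge31/32$.

If the same held for $u'$, then $x_J$ would lie within $1/32$ of $\beta' u'^{(J)}$ for some $0<\beta'<3$. This would give $\frac{31}{32}\le\beta_J\le\frac34+\frac1{32}$, a contradiction. ∎

### B.2 Tilting the Subspace

The next estimate does not deteriorate with $J$. The reason is that each generator of $C_E$ is sensitive to a tilt in only a few blocks.

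**Lemma 3.** *Let $E_0\subseteq E$ be subspaces of $H$, and let $q\in(0,\infty]$. Let $\Pi$ be an orthogonal projection that fixes $E_0$ pointwise and satisfies $\|\Pi z\|^2\le\|z\|^2/(1+q)$ for all $z\in E\cap E_0^\perp$. Then for every $x$, with $v=16A(x)$,*

$$\|\nabla f_E(x)-\nabla f_{E_0}(x)\|\le84\,q^{-1/4}+4\|v-\widehat\Pi v\|.$$

*Proof.* Projections are 1-Lipschitz and $\|DA\|\le2$. It therefore suffices to prove $\|Y_E(v)-Y_{E_0}(v)\|\le42q^{-1/4}$ for vectors $v$ with $\widehat\Pi v=v$ and all blocks of norm at most 96.

Let $P$ be the orthogonal projection onto $E_0$. Put $y=Y_E(v)$, $y'=Y_{E_0}(v)$ and $\psi(w)=\langle v,w\rangle-\frac12\|w\|^2$. We have $y'\in C_E$, $\widehat Py\in C_{E_0}$ and $\|\widehat Py\|\le\|y\|$. Strong concavity gives

$$\tfrac12\|y-y'\|^2\le\psi(y)-\psi(y')\le\psi(y)-\psi(\widehat Py)\le\langle v,\widehat\Pi y-\widehat Py\rangle.\tag{3}$$

The last expression is linear in $y$, so it is enough to bound it on a generator of $C_E$.

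Let $z\in E$ with $\|z\|\le1$, and write $z=z_0+z_1$ with $z_0=Pz$. Then $\Pi z=z_0+\Pi z_1$ is an orthogonal sum. Put $r=\|z_1\|^2-\|\Pi z_1\|^2$. The hypothesis gives $\|\Pi z_1\|^2\le r/q$, and also $\|\Pi z\|^2\le1-r$. For $m\ge2$,

$$\|(\Pi z)^{\otimes m}-z_0^{\otimes m}\|^2=\|\Pi z\|^{2m}-\|z_0\|^{2m}\le\frac{mr}{q}(1-r)^{m-1}\le\frac{mr}{q}e^{-mr/2}.$$

Since $\sqrt t\,e^{-t/4}\le\min\{\sqrt t,\ 1.5/\sqrt t\}$, summing two geometric series shows that

$$\sum_{j\ge1}\sqrt{2^jr}\,e^{-2^jr/4}\le9.$$

The right side of (3) is therefore at most $96\cdot9\,q^{-1/2}$. The claim follows because $\sqrt{1728}<42$. ∎

### B.3 The Population

Let $M$ and $D$ be large integers, to be fixed in B.4. Call the elements of $[M]$ *labels* and the elements of $[D]$ *colours*. A *tag* is a partial map $a$ from $[M]$ to $[D]$ whose domain has at most $N$ elements. Let $H$ have an orthonormal basis consisting of a vector $u$ and one vector $e_a$ for each tag. Set $o=u+e_\varnothing$.

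Fix a label $\omega$. For a tag $a$ of size less than $N$ with $\omega\notin\operatorname{dom}a$, the *$\omega$-fibre* of $z\in H$ at $a$ is

$$\big(z_a,\ z_{a\cup(\omega,1)},\ \dots,\ z_{a\cup(\omega,D)}\big)\in\mathbb R^{1+D}.$$

These fibres use disjoint coordinates. The remaining coordinates are $u$ and the tags of size $N$ that omit $\omega$.

For a unit vector $n\in\mathbb R^{1+D}$, let $E(\omega,n)$ be the subspace of vectors $z$ such that every $\omega$-fibre of $z$ is orthogonal to $n$, and $z_a=0$ for every tag of size $N$ that omits $\omega$. This subspace always contains $u$.

Let $b_0,\dots,b_D$ be the standard basis of $\mathbb R^{1+D}$. Put $\delta=\min\{\zeta_0,1\}/64$ and $q_*=(168/\delta)^4$. For $q>0$ and $2\le k\le D$, define

$$n^*=\frac{\sqrt{q_*}\,b_0+b_1}{\sqrt{1+q_*}},\qquad n(q,k)=\frac{\sqrt q\,n^*+b_k}{\sqrt{1+q}}.$$

Let $f_\omega=f_{E(\omega,n^*)}$, and let $F$ be the average of $f_\omega$ over $\omega\in[M]$. By Lemma 1, $F$ satisfies (A1) with parameters $L_0$ and $6J$.

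**Lemma 4.** *Fix $q_{\max}<\infty$. If $M$ and $D$ are large enough, the following hold for every $x$.*

*(a) For uniform $\omega$, we have $\mathbb E_\omega\|\nabla f_\omega(x)-\nabla f_{\mathbb Ru}(x)\|^2\le\delta^2$.*

*(b) For every $\omega$, every $q\le q_{\max}$ and uniform $k\in\{2,\dots,D\}$,*

$$\mathbb E_k\|\nabla f_{E(\omega,n(q,k))}(x)-\nabla f_\omega(x)\|^2\le100^2q^{-1/2}.$$

*Proof.* Put $v=16A(x)$, so that $\|v\|^2\le96^2J$.

(a) Let $\Pi$ delete the coordinates whose tags contain $\omega$. In each fibre of a vector in $E(\omega,n^*)$, we have $z_{a\cup(\omega,1)}=-\sqrt{q_*}\,z_a$. Lemma 3 therefore applies with $E_0=\mathbb Ru$ and $q=q_*$, and its first term equals $\delta/2$. A basis tensor of $\mathcal X$ involves at most $N2^J$ labels. Hence $\mathbb E_\omega\|v-\widehat\Pi v\|^2\le N2^J\|v\|^2/M$, which tends to zero uniformly in $x$.

(b) Let $\Pi$ delete the coordinates whose tags satisfy $a(\omega)=k$. Let $E_0=\{z\in E(\omega,n^*):\Pi z=z\}$. In each fibre, $E_0$ is the orthogonal complement of $\{n^*,b_k\}$.

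The space $E(\omega,n(q,k))$ adds to each fibre the line through $n^*-\sqrt q\,b_k$, on which $\Pi$ multiplies squared norms by $1/(1+q)$. The space $E(\omega,n^*)$ adds the line through $b_k$, on which $\Pi$ vanishes. Applying Lemma 3 with $q$ and with $\infty$ bounds the gradient difference by $84q^{-1/4}+8\|v-\widehat\Pi v\|$.

A basis tensor uses at most $2^J$ colours at $\omega$. Hence $\mathbb E_k\|v-\widehat\Pi v\|^2\le2^J\|v\|^2/(D-1)$, which tends to zero uniformly in $x$. ∎

Part (a) implies, for every $x$,

$$\|\nabla F(x)-\nabla f_{\mathbb Ru}(x)\|\le\tfrac1{64},\qquad\mathbb E_\omega\|\nabla f_\omega(x)-\nabla F(x)\|^2\le\delta^2.\tag{4}$$

### B.4 The Samples

We now build unbiased estimates of $f_\omega$ that rarely involve a large value of $q$. Let $\ell_0<\ell_1$ be integers. Given $\omega$, draw independent uniform colours $k_\ell\in\{2,\dots,D\}$, and put

$$f_{\omega,\ell}=f_{E(\omega,n(16^\ell,k_\ell))}\quad(\ell_0\le\ell<\ell_1),\qquad f_{\omega,\ell_1}=f_\omega.$$

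Let $\rho_\ell=8^{-\ell}$ for $\ell\le0$ and $\rho_\ell=2^{-\ell}$ for $\ell\ge0$. For $p>0$, let $\pi_\ell(p)=\min\{1,p\rho_\ell\}$. A *$p$-draw* is the random function

$$\phi=f_{\omega,\ell_0}+\sum_{\ell=\ell_0+1}^{\ell_1}\frac{B_\ell}{\pi_\ell(p)}\,(f_{\omega,\ell}-f_{\omega,\ell-1}),$$

where the $B_\ell$ are independent Bernoulli variables with means $\pi_\ell(p)$. We call the differences in this sum *increments*.

Conditionally on $\omega$ and the colours, the mean of $\phi$ telescopes to $f_\omega$. By Lemma 4(b), the gradient of increment $\ell$ has root mean square at most $300\cdot2^{-\ell}$. Increments with $\pi_\ell(p)=1$ contribute no variance. So for every $\omega$ and $x$,

$$\mathbb E\|\nabla\phi(x)-\nabla f_\omega(x)\|^2\le\sum_{\ell\in\mathbb Z}\frac{300^2\,4^{-\ell}}{p\rho_\ell}=\frac{300^2}{p}\sum_{\ell\in\mathbb Z}2^{-|\ell|}\le\frac{C_1}{p},\tag{5}$$

where $C_1=3\cdot10^5$.

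In both cases below, a client has a uniform label $\omega$, and a query returns the gradient of a fresh sample loss.

**Case 1: $\zeta_0\le1$.** The client's loss is $f_\omega$. Its sample losses are independent $p_2$-draws, with $p_2=C_1/\sigma_0^2$. By Lemma 1, (4) and (5), this is a regular instance.

**Case 2: $\zeta_0>1$.** Put $p_1=2C_1/\zeta_0^2$ and $p_2=\min\{p_1,C_1/\sigma_0^2\}$. The client's loss is a single $p_1$-draw, whose colours and Bernoulli variables are part of its type. A sample loss keeps the base term. It retains each increment present in the client's loss independently with probability $\pi_\ell(p_2)/\pi_\ell(p_1)$, and gives it the coefficient $1/\pi_\ell(p_2)$.

This sample is unbiased for the client's loss, and conditionally on $\omega$ alone it is a $p_2$-draw. The population loss is still $F$. By (4) and (5), the variance in (A2) is at most $\zeta_0^2/2+\delta^2\le\zeta_0^2$. The variance in (A3) is zero if $p_2=p_1$. Otherwise it is at most $C_1/p_2=\sigma_0^2$, by the law of total variance.

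**Choice of parameters.** Choose $\ell_0<0$ with $\pi_{\ell_0+1}(p_2)=1$, and then $\ell_1>0$ with $T\pi_{\ell_1}(p_2)\le1/12$. Draw all $N$ clients and all $T$ samples in advance. Call an increment of client $i$ *exposed* if it has a nonzero coefficient in one of that client's samples.

Let $\mathcal G$ be the event that the $N$ labels are distinct, all colours drawn are distinct, and no increment of level $\ell_1$ is exposed. Choose $M$ and $D$ large enough that Lemma 4 holds with $q_{\max}=16^{\ell_1}$ and $\Pr(\mathcal G)\ge3/4$.

Let $Z_{i\ell}$ be the number of exposed increments of client $i$ at level $\ell$. In Case 2 the samples share their increments, and each increment is counted once. Define

$$Q_i=2\sum_\ell16^\ell Z_{i\ell},\qquad R_i=\min\{q_*,Q_i\}.$$

**Lemma 5.** *There is a universal $C_2$ such that $\mathbb E\sum_i\log_2(1+R_i)\le C_2\,\mathcal C_*$.*

*Proof.* We have $\mathbb EZ_{i\ell}\le\lambda_i\rho_\ell$, where $\lambda_i=K_ip_2$ in Case 1 and $\lambda_i=\min\{p_1,K_ip_2\}$ in Case 2. Split $Q_i=Q^-+Q^+$ into the levels $\ell\le0$ and $\ell>0$. Using the subadditivity of $t^{1/8}$ for the second part,

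$$\mathbb EQ^-\le2\lambda_i\sum_{\ell\le0}2^\ell=4\lambda_i,\qquad\mathbb E(Q^+)^{1/8}\le2^{1/8}\lambda_i\sum_{\ell\ge1}2^{-\ell/2}\le3\lambda_i.$$

Since $1+Q_i\le(1+Q^-)\big(1+(Q^+)^{1/8}\big)^8$, Jensen's inequality gives

$$\mathbb E\ln(1+Q_i)\le9\ln(1+4\lambda_i).$$

Put $t_i=\min\{\zeta_0^{-2},K_i\sigma_0^{-2}\}$, and note that $t_i\le2s_i(\varepsilon_*)$. In Case 2, $\lambda_i\le2C_1t_i$. In Case 1, $\lambda_i=C_1K_i\sigma_0^{-2}$, and $q_*$ is a constant multiple of $\zeta_0^{-4}$, so $\ln(1+q_*)=O(\ln(1+\zeta_0^{-2}))$.

Now use $\ln(1+Ct)\le C\ln(1+t)$ for $C\ge1$. In both cases we obtain

$$\mathbb E\ln(1+R_i)=O(\ln(1+t_i))=O(\ln(1+s_i(\varepsilon_*))).$$

Summing over $i$ proves the lemma. ∎

### B.5 A Reflection That Preserves the Data

Assume that $\mathcal G$ holds, and let $\omega_i$ be the label of client $i$. Let $I_i$ be the set of pairs $(q,k)$ occurring in its exposed increments. Their colours are distinct, and $\sum_{(q,k)\in I_i}q\le Q_i$.

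Call the spaces $E(\omega_i,n(q,k))$ with $(q,k)\in I_i$ the *exposed subspaces*. Every sample loss is a linear combination of functions $f_E$ with $E$ exposed. This includes its base term, because increment $\ell_0+1$ is always present.

**Lemma 6.** *On $\mathcal G$, there is a vector $w\perp u$ that lies in every exposed subspace and satisfies $\langle w,e_\varnothing\rangle=1$ and $\|w\|^2\le\prod_i(1+R_i)$.*

*Proof.* Both of the vectors

$$b_0-\sqrt{q_*}\,b_1\qquad\text{and}\qquad b_0-\langle n^*,b_0\rangle\sum_{(q,k)\in I_i}\sqrt q\,b_k$$

are orthogonal to $n(q,k)$ for every $(q,k)\in I_i$. Let $w^i$ be the shorter one. Then $w^i_0=1$ and $\|w^i\|^2\le1+R_i$.

For tags with $\operatorname{dom}a\subseteq\{\omega_1,\dots,\omega_N\}$, set

$$w_a=\prod_{i:\ \omega_i\in\operatorname{dom}a}w^i_{a(\omega_i)}.$$

Set all other coordinates of $w$ to zero. Every $\omega_i$-fibre of $w$ is a multiple of $w^i$, and $w$ vanishes on the tags of size $N$ that omit $\omega_i$. Thus $w$ lies in every exposed subspace. Also $w_\varnothing=1$ and $\|w\|^2=\prod_i\|w^i\|^2$. ∎

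*Proof of Proposition 2.* Take $C_0=1+4C_2$. By Lemma 5 and Markov's inequality, with probability at least $1/2$ the event $\mathcal G$ holds and $2\prod_i(1+R_i)\le2^J$. Call such an outcome *favourable*.

For a favourable outcome, let $S$ be the reflection of $H$ in the hyperplane orthogonal to $u-w$. Since $\langle u-w,o\rangle=0$, we have $So=o$. Since $u-w$ lies in every exposed subspace $E$, we have $SE=E$. Moreover $1\le\|w\|^2\le2^{J-1}$, so

$$\langle u,Su\rangle^{2^J}=\Big(1-\frac2{1+\|w\|^2}\Big)^{2^J}\le e^{-2}<\frac14.\tag{6}$$

Now draw $U$, independently of everything else, from the Haar measure on the orthogonal maps of $H$ that fix $o$. Form instance $U$ by replacing every subspace $E$ in the construction by $UE$. By Lemma 1, it is a rotated copy of the original instance and has the same parameters. Denote its population loss by $F_U$.

Condition on the labels, colours and Bernoulli variables, and on the algorithm's own randomness. Suppose that the outcome is favourable. Then $S$ is fixed, and $U$ and $US$ have the same distribution. For every exposed $E$ we have $USE=UE$. The $T$ sample losses are therefore *identical functions* in instances $U$ and $US$, and the algorithm outputs the same $\hat x$ on both.

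By (6), Lemma 2 applies to $Uu$ and $USu$. Together with (4), it gives

$$\|\nabla F_U(\hat x)\|+\|\nabla F_{US}(\hat x)\|\ge\tfrac1{64}.$$

Averaging over $U$, the conditional expected gradient norm is at least $1/128$. Favourable outcomes have probability at least $1/2$, which proves the proposition. ∎

### B.6 Rescaling

Let $\kappa=c_1\min\{\varepsilon_*,\sqrt{L\Delta}\}$ with $0<c_1\le1$, and put $J=\lfloor L\Delta/(6L_0\kappa^2)\rfloor$. Then

$$J\ge\frac{\max\{1,\mathcal C_*\}}{6L_0c_1^2}-1,$$

so $J\ge C_0(1+\mathcal C_*)$ when $c_1$ is a sufficiently small universal constant.

In Proposition 2, replace every client loss and sample loss $f$ by

$$x\longmapsto\frac{\kappa^2L_0}{L}\,f\Big(\frac{Lx}{\kappa L_0}\Big).$$

This multiplies gradients by $\kappa$ and turns $L_0$-smooth functions into $L$-smooth ones. The initial gap is at most $6J\kappa^2L_0/L\le\Delta$. The two noise levels become $\kappa\zeta_0\le\zeta$ and $\kappa\sigma_0\le\sigma$. The instances are regular when $\zeta\le\varepsilon_*$, and every algorithm has expected gradient norm at least $\kappa/256$ on one of them. Theorem 2 follows with $c=c_1/256$. ∎

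## Appendix C: Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* (a) The function $K\mapsto\ln\big(1+K\varepsilon^2/(K\zeta^2+\sigma^2)\big)$ is concave. The transfer therefore does not decrease $\mathcal C(\varepsilon)$ for any $\varepsilon$.

(b) Let $\varepsilon_0$ be the root in Definition 1 with $\zeta$ replaced by 0. The root is nondecreasing in $\zeta$, and lowering $\zeta$ shrinks the class of instances. Applying Theorem 2 with heterogeneity $\min\{\zeta,\varepsilon_0\}$ gives $\mathcal R_{\rm reg}\ge c\min\{\varepsilon_0,\sqrt{L\Delta}\}$.

Put $y=T\varepsilon_0^2/(m\sigma^2)$ and $a=m_*^2/m^2$. Concavity gives $L\Delta\le\varepsilon_0^2m\ln(1+y)$, that is, $y\ln(1+y)\ge a$. Hence $y\ge a/\ln(e+a)$, or

$$\varepsilon_0^2\ge\frac{L\Delta}{m\ln(e+a)}.$$

The right side is also at most $L\Delta$, so the claim follows.

(c) Take $\varepsilon^2=2L\Delta/m_*$. Each participating client has $m_*/m\le s_i\le2$, so $\mathcal C(\varepsilon)\ge m\ln(1+m_*/m)\ge m_*\ln2$. Theorem 1 gives the bound, since $2+12/\ln2<20$. ∎

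*Proof of Proposition 1.* Put $\mu=\varepsilon^2/(32\Delta)$. Let $x_\mu$ minimize $F+\frac\mu2\|\cdot\|^2$, and let $x_\omega$ minimize $f_\omega+\frac\mu2\|\cdot\|^2$. Then $\|x_\mu\|^2\le2\Delta/\mu$, so $\|\nabla F(x_\mu)\|=\mu\|x_\mu\|\le\varepsilon/4$. Strong convexity and (A2) at the fixed point $x_\mu$ give

$$\|x_\omega-x_\mu\|_{L^2}\le\zeta/\mu\le\varepsilon/(2L).$$

Run SGD from 0 on $f_\omega+\frac\mu2\|\cdot\|^2$, with step size $1/(L+\mu)$ and batch size $b$. The exact gradient step contracts distances by the factor $L/(L+\mu)$, so

$$\mathbb E\|x_k-x_\omega\|^2\le\Big(\frac L{L+\mu}\Big)^{2k}\mathbb E\|x_\omega\|^2+\frac{\sigma^2}{b\mu(L+\mu)}.$$

This is at most $(\varepsilon/4L)^2$ for some $k$ and $b$ polynomial in $1+L\Delta/\varepsilon^2$ and $1+\sigma/\varepsilon$. Smoothness of $F$ then gives $\mathbb E\|\nabla F(x_k)\|\le\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. ∎
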